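\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}
\numberwithin{theorem}{section}

\title{A direct proof of stochastic dominance for sums of risks under weak quadrant dependence and skewness conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Navarro and Zapata compared the risks $X$ and $X+Z$ when $X$ and $Z$ are integrable and their copula satisfies $C(u,v)+C(u,1-v)\geq u$. They proved that $X+Z$ is larger in the increasing convex order if $Z$ is right skewed, smaller in the increasing concave order if $Z$ is left skewed, and larger in the convex order if $Z$ is symmetric around zero. We give a proof in a few lines, valid for continuous and non-continuous marginals alike. The stop-loss function of $X+Z$ is written as an integral, and the hypotheses bound its integrand from below by the survival function of $X$. No conditional expectation, risk measure or representation theorem is used. We also show that the copula condition is necessary if the comparison is to hold for all bounded $X$ and all bounded $Z$ symmetric around zero.

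\medskip
\noindent\textbf{Keywords:} Stochastic orders $\cdot$ Copula $\cdot$ Stop-loss function $\cdot$ Dependence properties.
\end{abstract}

\section{Introduction}

Suppose that a risk $X$ is perturbed by a noise $Z$ which may depend on it. One expects $X+Z$ to be riskier than $X$, in the sense that $E(\varphi(X))\leq E(\varphi(X+Z))$ for convex, or increasing convex, functions $\varphi$. This can fail, because $Z$ may act as a hedge for $X$. Some assumption is therefore needed on the dependence between $X$ and $Z$, and another on the distribution of $Z$.

The classical conditions concern the sign of $E(Z|X)$; see \cite{RS70,S65} and the books \cite{MS02,SS07}. Guan et al.\ \cite{GHW24} showed that the sign of a tail mean, $E(Z|X\leq x)$ or $E(Z|X\geq x)$, is enough. They attribute earlier results for $E(Z)=0$ to \cite{B17,LLW16}. Navarro and Zapata \cite{NZ25} then found conditions which separate the dependence from the marginals: a weak positive quadrant dependence (wPQD) property of the copula, and symmetry or skewness of $Z$. Their main result consists of Propositions 3.6, 3.8 and 3.9 in \cite{NZ25}, and its proof has two stages. First, the tail mean is written as a difference of copula integrals and its sign is determined. Second, the theorem of \cite{GHW24} is applied. That theorem is proved there from several properties of Expected Shortfall and quantiles, with a separate argument for atoms.

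The aim of this note is to prove the same result, for integrable $X$ and $Z$ and under the same hypotheses, in one stage. We write the stop-loss function of $X+Z$ as the integral of the joint survival function along a line. Formulas of this kind are classical: Dhaene and Goovaerts \cite{DG96} used one to compare two sums whose summands have the same marginals. We then pair the points $z$ and $-z$, as is done in \cite{NZ25} for the tail mean. Our observation is that, when this pairing is made in the stop-loss integral itself, the wPQD inequality returns exactly the stop-loss function of $X$. So the tail means and the second stage are not needed.

Section 2 fixes the notation. Section 3 contains the proof, followed by the other sufficient conditions of \cite{NZ25}. Section 4 gives two examples on the necessity of the hypotheses, and Section 5 concludes.

\section{Preliminary results}

We write $\mathcal{L}_1$ for the set of integrable random variables and $a_+=\max(a,0)$. The word `increasing' is used in the weak sense. The distribution functions of $X$ and $Z$ are $F$ and $G$, and their survival functions are $\bar F=1-F$ and $\bar G=1-G$. For every $t\in\mathbb{R}$,
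\[
E(X-t)_+=\int_0^\infty \bar F(t+z)\,dz,\qquad E(t-X)_+=\int_0^\infty F(t-z)\,dz.
\]
The first of these is the \textit{stop-loss function} of $X$.

For $X,Y\in\mathcal{L}_1$ we use the three orders in their standard forms (see \cite{MS02,SS07}), which are also those listed in \cite{NZ25}:
\begin{itemize}
\item Increasing convex order: $X\leq_{ICX}Y$ if $E(X-t)_+\leq E(Y-t)_+$ for all $t$.
\item Increasing concave order: $X\geq_{ICV}Y$ if $E(t-X)_+\leq E(t-Y)_+$ for all $t$.
\item Convex order: $X\leq_{CX}Y$ if $X\leq_{ICX}Y$ and $E(X)=E(Y)$.
\end{itemize}

A copula is a bivariate distribution function with standard uniform marginals (see \cite{N06}). We say that $C$ is a copula of $(X,Z)$ if
\[
\Pr(X\leq x,Z\leq z)=C(F(x),G(z))\quad\text{for all }x,z\in\mathbb{R}.
\]
It need not be unique. In terms of the survival copula $\widehat C(u,v)=u+v-1+C(1-u,1-v)$, the same relation reads
\[
\Pr(X>x,Z>z)=\widehat C(\bar F(x),\bar G(z))\quad\text{for all }x,z\in\mathbb{R}.
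\]
Both $C$ and $\widehat C$ are copulas, so they are increasing in each argument.

\section{Main results}

We first recall the two hypotheses, which are taken from \cite{NZ25}.

\begin{definition}
The random variable $Z$ is right skewed if $G(-z)\leq 1-G(z)$ at every continuity point $z\geq 0$ of $G$, and left skewed if $G(-z)\geq 1-G(z)$ at these points. It is symmetric around zero if $Z$ and $-Z$ have the same distribution.
\end{definition}

\begin{definition}
A copula $C$ is wPQD if
\begin{equation}\label{w}
C(u,v)+C(u,1-v)\geq u\quad\text{for all }u,v\in[0,1].
\end{equation}
The vector $(X,Z)$ is $wPQD(Z|X)$ if it has a wPQD copula.
\end{definition}

Condition \eqref{w} holds for $C$ if and only if it holds for $\widehat C$, because
\[
\widehat C(u,v)+\widehat C(u,1-v)-u=C(1-u,v)+C(1-u,1-v)-(1-u).
\]
We can now state and prove the main result.

\begin{proposition}[Propositions 3.6, 3.8 and 3.9 in \cite{NZ25}]\label{main}
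Let $X,Z\in\mathcal{L}_1$ and let $(X,Z)$ be $wPQD(Z|X)$.
\begin{itemize}
\item[(i)] If $Z$ is right skewed, then $X\leq_{ICX}X+Z$.
\item[(ii)] If $Z$ is left skewed, then $X\geq_{ICV}X+Z$.
\item[(iii)] If $Z$ is symmetric around zero, then $X\leq_{CX}X+Z$.
\end{itemize}
\end{proposition}

\begin{proof}
$(i)$ The set $\{z: t-X<z<Z\}$ has length $(X+Z-t)_+$. By Tonelli's theorem, and pairing $z$ with $-z$,
\begin{align*}
E(X+Z-t)_+&=\int_{-\infty}^{\infty}\Pr(X>t-z,\,Z>z)\,dz\\
&=\int_0^\infty\Big[\widehat C\big(\bar F(t-z),\bar G(z)\big)+\widehat C\big(\bar F(t+z),\bar G(-z)\big)\Big]dz\\
&\geq\int_0^\infty\bar F(t+z)\,dz=E(X-t)_+.
\end{align*}
For the inequality, put $u=\bar F(t+z)$ and $v=\bar G(z)$. Then $\bar F(t-z)\geq u$, and right skewness gives $\bar G(-z)\geq 1-v$ for all but countably many $z>0$. So the bracket is at least $\widehat C(u,v)+\widehat C(u,1-v)\geq u$.

$(ii)$ In the same way, the set $\{z: Z\leq z\leq t-X\}$ gives
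\begin{align*}
E(t-X-Z)_+&=\int_0^\infty\Big[C\big(F(t-z),G(z)\big)+C\big(F(t+z),G(-z)\big)\Big]dz\\
&\geq\int_0^\infty F(t-z)\,dz=E(t-X)_+,
\end{align*}
now with $u=F(t-z)\leq F(t+z)$, $v=G(z)$ and $G(-z)\geq 1-v$.

$(iii)$ Here $Z$ is right skewed and $E(Z)=0$, so the claim follows from $(i)$.
\end{proof}

This completes the proof of the main result; nothing below is needed for it.

\begin{remark}
All the terms in the two displays are nonnegative, so both inequalities hold in $[0,\infty]$ without integrability. For arbitrary random variables $X$ and $Y$, Theorem 1 in \cite{CW25} states that $E(\varphi(X))\leq E(\varphi(Y))$ for all convex $\varphi$ for which both expectations are well defined if and only if $E(X-t)_+\leq E(Y-t)_+$ and $E(t-X)_+\leq E(t-Y)_+$ for all $t$. A random variable symmetric around zero is both right and left skewed. Hence $(iii)$ remains true, in this sense, with no moment assumptions.
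\end{remark}

The second copula condition in \cite{NZ25}, called sPQD, involves the partial derivative $\partial_2$ with respect to the second variable. It implies wPQD, as noted in Proposition 3.17 there. We include the argument, so that Proposition 3.14 in \cite{NZ25} is covered as well.

\begin{proposition}
Let $X,Z\in\mathcal{L}_1$ have a copula $C$, and let $K$ be either $C$ or $\widehat C$. Suppose that, for each $u\in(0,1)$,
\[
\partial_2K(u,v)\geq\partial_2K(u,1-v)\quad\text{for almost all }v\in(0,1/2).
\]
Then statements $(i)$--$(iii)$ of Proposition \ref{main} hold.
\end{proposition}

\begin{proof}
Copulas are Lipschitz, so for $u\in(0,1)$ and $v\in[0,1/2]$,
\[
K(u,v)+K(u,1-v)-u=\int_0^v\big[\partial_2K(u,w)-\partial_2K(u,1-w)\big]dw\geq 0.
\]
The left-hand side is unchanged when $v$ is replaced by $1-v$, and it vanishes for $u\in\{0,1\}$. Thus \eqref{w} holds.
\end{proof}

\begin{remark}
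Propositions 3.2 and 3.3 in \cite{NZ25} assume instead that $E(Z|X>t)\geq E(Z)$ whenever $\bar F(t)>0$, and they are also deduced there from \cite{GHW24}. For them it suffices to take expectations in the standard supporting-line inequalities
\begin{align*}
(X+Z-t)_+&\geq (X-t)_++Z\mathbf{1}_{\{X>t\}},\\
(t-X-Z)_+&\geq (t-X)_+-Z\mathbf{1}_{\{X\leq t\}}.
\end{align*}
Indeed, for $X,Z\in\mathcal{L}_1$ the assumption gives $E(Z\mathbf{1}_{\{X>t\}})\geq E(Z)\bar F(t)$ and $E(Z\mathbf{1}_{\{X\leq t\}})\leq E(Z)F(t)$. So $X\leq_{ICX}X+Z$ if $E(Z)\geq0$, and $X\geq_{ICV}X+Z$ if $E(Z)\leq 0$. These inequalities would also shorten the second stage of the original proof of Proposition \ref{main}. Its first stage, the computation of the tail means, would still be required, whereas the proof above uses neither stage.
\end{remark}

\section{Examples}

The first example shows that each inequality in \eqref{w} is itself a stop-loss comparison. Hence wPQD is the weakest condition on the copula alone under which Proposition \ref{main} holds.

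\begin{example}
Let $(U,V)$ have an arbitrary copula $C$ as its distribution function, and fix $u\in[0,1]$ and $v\in[0,1/2]$. Put
\[
X=2\cdot\mathbf{1}_{\{U>1-u\}}-1,\qquad Z=\mathbf{1}_{\{V>1-v\}}-\mathbf{1}_{\{V\leq v\}}.
\]
These are increasing functions of $U$ and $V$, so $C$ is a copula of $(X,Z)$. Moreover, $Z$ is symmetric around zero, $E(X_+)=u$, and
\begin{align*}
E(X+Z)_+&=\Pr(X=1,Z=1)+\Pr(X=1,Z\geq0)\\
&=\widehat C(u,v)+\widehat C(u,1-v).
\end{align*}
If $C$ is not wPQD, then neither is $\widehat C$, and we can choose $u$ and $v\leq 1/2$ with $E(X+Z)_+<E(X_+)$. Since $X$ and $X+Z$ have the same mean, we also have $E(-X-Z)_+<E(-X)_+$. So all three conclusions of Proposition \ref{main} fail for this bounded vector. \hfill$\square$
\end{example}

The second example shows that right skewness is the weakest condition on the distribution of $Z\in\mathcal{L}_1$ alone under which part $(i)$ holds.

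\begin{example}
Let $G$ be a distribution with finite mean which is not right skewed, and let $Q$ be its quantile function. Take independent $V$ and $T$, uniform on $(0,1)$, and put
\[
Z=Q(V),\qquad B=\{v\in(0,1):Q(v)+Q(1-v)<0\},\qquad p=\Pr(V\in B).
\]
If $p=0$, then $-Q(V)\leq Q(1-V)$ almost surely. This gives $G(-z)\leq\Pr(Z\geq z)$ for all $z$, so $Z$ would be right skewed. Hence $p>0$ and, as $B$ is symmetric around $1/2$,
\[
E(Z\mathbf{1}_{\{V\in B\}})=\frac12\int_B\big[Q(v)+Q(1-v)\big]dv<0.
\]

Let $U=1-p+pT$ if $V\in B$, and $U=(1-p)T$ otherwise. Then $U$ is uniform, and $(U,V)$ has the same distribution as $(U,1-V)$. So the distribution function $C$ of $(U,V)$ satisfies \eqref{w} with equality. For $a>0$, let $X_a=a$ on the event $\{U>1-p\}=\{V\in B\}$, and $X_a=-a$ elsewhere. Then $C$ is a copula of $(X_a,Z)$, which is therefore $wPQD(Z|X)$. Since $|(X_a+Z)_+-(X_a)_+|\leq|Z|$, dominated convergence gives
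\[
\lim_{a\to\infty}\big[E(X_a+Z)_+-E(X_a)_+\big]=E(Z\mathbf{1}_{\{V\in B\}})<0.
\]
Thus $X_a\leq_{ICX}X_a+Z$ fails for large $a$. \hfill$\square$
\end{example}

\section{Conclusions}

For integrable risks with a wPQD copula and a noise which is skewed or symmetric around zero, each comparison in \cite{NZ25} follows from one pointwise bound inside a classical integral. The only tools are Tonelli's theorem and the monotonicity of distribution functions, and atoms need no separate treatment.

The examples show that the wPQD property characterizes the copulas for which these distribution-free comparisons hold. They also show that, among distributions with finite mean, right skewness characterizes those of $Z$ for which $X\leq_{ICX}X+Z$ holds for every integrable $X$ and every wPQD copula. Neither condition is claimed to be necessary for an individual vector $(X,Z)$.

\end{document}
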